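\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ytrue}{y_{\mathrm{true}}}
\newcommand{\ybias}{y_{\mathrm{bias}}}
\newcommand{\dkl}{D_{\mathrm{KL}}}

\title{A Short Proof That Re-weighting Corrects Label Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training labels can be skewed against certain groups, and Jiang and Nachum showed how to undo this by weighting the examples. Their main guarantee is that weighted least squares over Lipschitz functions recovers the unobserved, unbiased label function at rate $n^{-1/(4+2D)}$ in dimension $D$. In this paper, we prove this guarantee with one deterministic inequality and one application of Hoeffding's inequality. We treat the weights as part of the data distribution, so that they never have to be approximated. The proof holds for every sample size, covers data on manifolds at the same time, and needs no continuity of the weights or of the biased label function.
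\end{abstract}

\section{Introduction}

Classifiers are routinely trained on records of past human decisions, and when those decisions were unfair to some group, the classifier tends to repeat them. Re-weighting the training examples is an attractive remedy because it leaves the features and labels intact \citep{kamiran,blum}.

\citet{jiang} gave a mathematical basis for this remedy. They model the observed labels as an exponential tilt of unbiased ones and weight each example so as to cancel the tilt. At the population level, the cancellation is a one-line identity (their Theorem~1). Their main guarantee is the finite-sample rate of consistency (their Theorem~2), which they also extend to manifolds (their Theorem~3).\footnote{Theorem numbers and comments on the original proof refer to the arXiv version of January 2019.} Its proof builds a discretized training objective, compares it with the real one through concentration within each grid cell, and then analyzes its near-minimizers.

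In this paper, we give a short proof of both rates. The weights may jump at the boundary of a protected group, so we leave them alone and approximate only the \emph{unweighted} excess loss, which is Lipschitz. This bounds the estimation error by a quantity in which the classifier no longer appears: the total discrepancy between the sample weights and the population weights of the cells. A union bound over signs then finishes the proof.

The tools are classical, and we combine them along the lines of \citet{xu}; Section~\ref{sec:related} explains what is borrowed and which steps are saved. The only probabilistic result we quote is Hoeffding's inequality.

\section{Background}

In this section, we recall the setting of \citet{jiang} and fix notation.

\subsection{Labels and Weights}

Let $\gP$ be a distribution on $\X\subset\R^D$, and let $\ytrue,\ybias:\X\to[0,1]$ be the unbiased and the biased label functions. All functions are Borel measurable. For $h:\X\to[0,1]$, write $h(1|x):=h(x)$ and $h(0|x):=1-h(x)$. We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$ with $x\sim\gP$ and $y\sim\mathrm{Bernoulli}(\ybias(x))$.

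The bias is described by constraint functions $c_1,\dots,c_K:\X\times\{0,1\}\to\R$ and coefficients $\lambda_1,\dots,\lambda_K\in[-\Lambda,\Lambda]$. These determine the weights
\[
w(x,y):=\frac{\widetilde w(x,y)}{\widetilde w(x,0)+\widetilde w(x,1)},
\qquad
\widetilde w(x,y):=\exp\Big\{\sum_{k=1}^K\lambda_kc_k(x,y)\Big\}.
\]

\begin{assumption}\label{ass:tilt}
For each $x\in\X$, we have $\ybias(y|x)\propto\ytrue(y|x)/\widetilde w(x,y)$ as functions of $y$.
\end{assumption}

\begin{assumption}\label{ass:reg}
The set $\X$ is compact, $\ytrue$ is $L$-Lipschitz, and $|c_k|\le\Gamma$ for all $k$ and some $\Gamma<\infty$.
\end{assumption}

Assumption~\ref{ass:tilt} is the hypothesis that the original theorem places on the coefficients. Boundedness of the constraints is implicit there: it holds for all four fairness notions considered, and the original proof uses it to bound the weights from below. Appendix~\ref{app:bounded} shows that the theorem is false without it.

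Assumption~\ref{ass:reg} gives $a\le w\le 1$, where $a:=1/(1+e^{2K\Lambda\Gamma})$. Assumption~\ref{ass:tilt} says that $w(x,y)\ybias(y|x)$ is proportional to $\ytrue(y|x)$, and summing over $y$ identifies the factor:
\begin{equation}\label{eq:cancel}
w(x,y)\,\ybias(y|x)=\phi(x)\,\ytrue(y|x),
\qquad
\phi(x):=\sum_{y'}w(x,y')\,\ybias(y'|x)\ \ge\ a.
\end{equation}
This is the identity behind Theorem~1 of \citet{jiang}, which follows on multiplying by a loss and integrating.

\subsection{The Learned Classifier}

For a function $u(x,y)$, let $\E_n[u]:=\frac1n\sum_{i=1}^nu(x_i,y_i)$, and let $\E[u]$ be its mean at a fresh pair $(x,y)$ with the sample held fixed. Let $\gH$ be the class of $2L$-Lipschitz functions from $\X$ to $[0,1]$. The learned classifier is any
\[
h^*\in\operatorname*{arg\,min}_{h\in\gH}\ \E_n\big[w(x,y)\,(h(x)-y)^2\big].
\]
We measure its error in the norm $\|u\|_2:=(\E_{x\sim\gP}[u(x)^2])^{1/2}$. The original statement prints this norm without the square root. That version of the error is no larger than ours, because $|h^*-\ytrue|\le1$, so our results cover both readings.

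\section{Theoretical Analysis}

In this section, we prove a single bound that contains both rates. We use the inequality of \citet{hoeffding} in the following form: for a fixed function $u$ with values in $[-1,1]$ and any $t>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\big(\E[u]-\E_n[u]\ge t\big)\le e^{-nt^2/2}.
\end{equation}

\begin{theorem}[Rates from Partitions]\label{thm:main}
Let Assumptions~\ref{ass:tilt} and~\ref{ass:reg} hold. Let $M,d\ge1$ be such that, for every $0<r\le1$, the set $\X$ has a partition into at most $Mr^{-d}$ Borel sets of diameter at most $r$. Then for all $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$, every minimizer $h^*$ satisfies
\[
\|h^*-\ytrue\|_2^2\ \le\ \frac{6L+2\sqrt M}{a}\left(\frac{\log(2/\delta)}{n}\right)^{1/(2+d)}.
\]
\end{theorem}

\begin{proof}
Let $r:=(\log(2/\delta)/n)^{1/(2+d)}$. The left side is at most $1$, so we may assume $r\le1$. Partition $\X$ into $m\le Mr^{-d}$ nonempty sets $B$ of diameter at most $r$. For each of the $2m$ \emph{cells} $A=B\times\{y\}$, put
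\[
\Delta_A:=\E[w\one_A]-\E_n[w\one_A].
\]

Consider the excess loss $f(x,y):=(h^*(x)-y)^2-(\ytrue(x)-y)^2$. Since $\ytrue\in\gH$, we have $\E_n[wf]\le0$. Since $\sum_y\ytrue(y|x)f(x,y)=(h^*(x)-\ytrue(x))^2$, equation~\eqref{eq:cancel} gives $\E[wf]\ge a\|h^*-\ytrue\|_2^2$. Moreover, $|f|\le1$, and $f$ is $6L$-Lipschitz in $x$ because squaring is $2$-Lipschitz on $[-1,1]$. On each cell $A$, therefore, $f_A\le f\le f_A+6Lr$, where $f_A:=\inf_Af\in[-1,1]$. As $0\le w\le1$, we obtain
\begin{equation}\label{eq:key}
a\|h^*-\ytrue\|_2^2
\ \le\ \E[wf]-\E_n[wf]
\ \le\ 6Lr+\sum_Af_A\Delta_A
\ \le\ 6Lr+\sum_A|\Delta_A|.
\end{equation}

The last sum is the maximum of $\E[ws]-\E_n[ws]$ over the $2^{2m}$ functions $s$ that assign a sign $\pm1$ to each cell. By \eqref{eq:hoeffding} and a union bound, it exceeds $t:=2\sqrt{m\log(2/\delta)/n}$ with probability at most
\[
2^{2m}e^{-nt^2/2}=2^{2m}(\delta/2)^{2m}\le\delta.
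\]
Finally, $t\le2\sqrt{Mr^{-d}\,r^{2+d}}=2\sqrt M\,r$, and the claim follows from \eqref{eq:key}.
\end{proof}

A grid supplies the required partitions, either directly in $\R^D$ or in the charts of a manifold. This gives Theorems~2 and~3 of \citet{jiang} in their original form. The cells are counted in Appendix~\ref{app:cor}.

\begin{corollary}[Euclidean and Manifold Rates]\label{cor:rates}
Under Assumptions~\ref{ass:tilt} and~\ref{ass:reg}, there is a constant $C_0$, depending only on $\X$, $L$ and $a$, such that for all $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\|h^*-\ytrue\|_2\le C_0\cdot\log(2/\delta)^{1/(2+D)}\cdot n^{-1/(4+2D)}.
\]
If $\X$ is a $C^1$ submanifold of $\R^D$ of dimension $d\ge1$, the same holds with $d$ in place of $D$.
\end{corollary}

Theorem~\ref{thm:main} is slightly stronger than the original results. It halves the exponent of $\log(2/\delta)$, and it requires neither large $n$, nor smoothness of $\ybias$, nor a condition number for the manifold.

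\section{Related Work}\label{sec:related}

We know of no earlier proof of Corollary~\ref{cor:rates} besides the original. We therefore also compare with the two general techniques from which one could be assembled.

\medskip\noindent{\bf The Original Proof}: \citet{jiang} also use \eqref{eq:cancel} and a partition into small cells. They define a surrogate objective at the cell centers and compare it with the training loss in both directions, using Bernstein's inequality within cells. They then expand the surrogate around its minimizer, return from the centers to the sample points, and sum the cell errors with a separate lemma. The manifold case adds a volume estimate and a second summation lemma. Our proof has no surrogate and none of these lemmas. Inequality~\eqref{eq:key} also settles two points that their argument leaves open. That argument takes $w(\cdot,y)$ to be constant on each cell, which can fail when a group boundary crosses the grid or when the constraints involve $\ytrue$. It also ends with the error on the sample points, whereas the theorem concerns the error under $\gP$.

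\medskip\noindent{\bf Robustness}: The closest argument to ours is Theorem~1 in the arXiv version of \citet{xu}, later refined by \citet{kawaguchi}. It bounds the generalization gap of any learner whose loss is nearly constant on the cells of a partition. It rests on the Bretagnolle--Huber--Carol inequality \citep[Proposition~A.6.6]{vdv}, whose usual proof is the union bound used above. Comparing measures on Lipschitz functions through partitions goes back at least to \citet{dudley}. We borrow this scheme, and for constant weights our bound on $\E[wf]-\E_n[wf]$ is essentially that of \citet{xu}.

Their theorem does not apply directly to our cells, because the weighted loss jumps wherever $w$ does. One must first refine the partition to follow the weights. Splitting by group membership suffices for the standard fairness notions, at the price of up to $2^K$ times as many cells. For general constraints, slicing the range of $w$ into $1/r$ levels turns $d$ into $d+1$ and loses the rate. Keeping $w$ inside $\Delta_A$ removes the refinement step, and working with $f$ removes the separate deviation bound for the loss of $\ytrue$.

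\medskip\noindent{\bf Covering the Function Class}: The textbook approach takes a union bound over a net of $\gH$; see \citet{gottlieb} for covering bounds in Lipschitz regression. Rounding function values on each cell gives a net of logarithmic size $O(r^{-d}\log(1/r))$, and Hoeffding's inequality then misses the stated rate by a logarithmic factor. Removing that factor takes a further ingredient, such as the finer count of \citet{kolmogorov} or a variance-sensitive inequality. Our proof needs no net, since the bound in \eqref{eq:key} is linear in the numbers $f_A$ and only signs have to be counted.

More elaborate methods give sharper rates in related models. For unweighted Lipschitz least squares on a cube, with Gaussian noise and a design density bounded above and below, \citet{wang} shows that the worst-case squared error has order $n^{-1/D}$ when $D\ge3$. We do not claim that the exponent in Theorem~\ref{thm:main} is optimal.

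\section{Conclusion}

We gave a short proof that re-weighted least squares recovers the unbiased label function at the rates stated by \citet{jiang}. Up to a discretization term, the squared error is bounded by the discrepancy between the sample and population weights of the cells of a partition, and Hoeffding's inequality controls that discrepancy. The geometry of the data enters only through the number of cells.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Corollary~\ref{cor:rates}}\label{app:cor}

\begin{proof}
Put $d:=D$ in the first case. In both cases, $\X$ is covered by the images of finitely many Lipschitz maps $[0,1]^d\to\R^D$. In the first case, one affine map suffices. In the second, each point has a neighborhood in $\X$ that is a $C^1$ image of the closed cube, and $\X$ is compact. Let $N$ be the number of maps and $\kappa>0$ a common Lipschitz constant.

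Given $0<r\le1$, cut the cube into $\lceil\kappa\sqrt d/r\rceil^d$ equal closed subcubes. Their images are compact and have diameter at most $r$. Intersecting them with $\X$ and removing overlaps gives the partition required by Theorem~\ref{thm:main}, with $M:=N(\kappa\sqrt d+1)^d$. Since $\log(2/\delta)>1/2$, we have $\log(2/\delta)\le2\log(2/\delta)^2$. Taking square roots in Theorem~\ref{thm:main} now gives the claim with $C_0:=\big(2(6L+2\sqrt M)/a\big)^{1/2}$.
\end{proof}

\section{Unbounded Constraints}\label{app:bounded}

This section is not used in the proofs above. It shows that if unbounded constraints were allowed, the other hypotheses of the original theorem would imply no polynomial rate.

Let $\X:=\{0\}\cup\{1/j:j\ge2\}$, with $\gP(\{0\})=0$ and $\gP(\{1/j\})\propto j^{-3}$, and let $\ytrue(x):=x$. Take a single constraint $c$ with coefficient $\lambda=1$, where $c(x,1):=1/x-\gamma$ for $x>0$, $\gamma:=1/\E[x]$, and $c:=0$ elsewhere. Assumption~\ref{ass:tilt} then gives $\ybias(0)=0$ and, for $x>0$,
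\[
\ybias(x)=\frac{xe^{\gamma-1/x}}{Z(x)}\le e^{\gamma-1/x},
\qquad Z(x):=1-x+xe^{\gamma-1/x}.
\]
This function is smooth on $[0,1/2]$, so both label functions are $L$-Lipschitz for some $L\ge1$. The bias model of \citet{jiang} also holds. Indeed, $\ytrue$ is unbiased because $\E[\ytrue(x)c(x,1)]=\E[1-\gamma x]=0$. Moreover, for any label function $h$ and any $x>0$,
\[
\dkl(h(x)\,\|\,\ytrue(x))=\dkl(h(x)\,\|\,\ybias(x))-h(x)c(x,1)-\log Z(x).
\]
Hence $\ybias$ minimizes the expected divergence from $\ytrue$ among label functions with its value of the constraint.

For $n\ge2$, let $j:=\lceil2\log n\rceil$, $u:=1/(j+1)$ and $v:=1/j$. The probability that some $x_i\le v$ has label $1$ is at most $e^\gamma/n$, and $n\gP(\{u\})\to\infty$. So with probability tending to one, $u$ is sampled and all sample points in $[0,v]$ have label $0$. On this event, replace $h^*(x)$ for $x\le v$ by $\max\{0,h^*(v)-2L(v-x)\}$. The result lies in $\gH$ and is nowhere larger than $h^*$. By optimality, it agrees with $h^*$ at $u$.

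Thus either $h^*(u)=0$ or $h^*(v)-h^*(u)=2L(v-u)\ge2(v-u)$. In both cases, $|h^*-\ytrue|\ge(v-u)/2$ at $u$ or at $v$. It follows that
\[
\|h^*-\ytrue\|_2^2\ge\gP(\{u\})\,(v-u)^2/4,
\]
and the right side has order $(\log n)^{-7}$.

\end{document}
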